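# Discrete Masters and the Tempered Binning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one of $n$ binary experts makes at most $k$ mistakes. Binomial weights are the right tool for a master that predicts in $\{0,1\}$, and also for one that predicts in $[0,1]$. We ask what happens in between, for instance when the master may predict $0$, $\frac12$ or $1$. For $k=\Theta(\ln n)$ we determine the minimax loss up to an additive constant, both for continuous and for ordinary experts. At the two extremes, binomial weights improve the exponential weights bound as if $n$ had been divided by $\sqrt k$. In between, the optimal divisor is $k^\gamma$, with an explicit exponent $\gamma<\frac12$ that varies continuously with the noise rate. With three predictions it takes every value in $(\frac14,\frac12)$. Our master uses what is essentially a geometric mean of binomial and exponential weights. The results also cover abstention and unequal error costs.

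## 1 Introduction

In the expert setting a master algorithm sees the binary predictions of $n$ experts, makes its own prediction, and then pays for its distance from a binary label. We assume the *$k$-mistake rule*: the master knows that some expert errs at most $k$ times.

Exponential weights give good bounds for this problem [LW94, Vov90], and binomial weights give better ones. The Binomial Weighting algorithm (BW) uses them for predictions in $\{0,1\}$ [CBFHW96]. The Binning algorithm of Abernethy, Langford and Warmuth [ALW06] uses them for predictions in $[0,1]$. It is exactly optimal in a relaxed game with *continuous experts*, which may split into fractions. When $k=\Theta(\ln n)$, Stirling's formula shows that both algorithms gain the same amount: up to a constant, their bounds are the exponential weights bounds for $n/\sqrt k$ experts.

The stated motive for Binning is that the master would like to say $\frac12$ on a close vote, and against its optimal adversary Binning says nothing else. So what can a master do if $\frac12$ is its *only* extra prediction? More generally, what if it must report its prediction to $d$ binary digits? Since BW is the case $d=0$ and Binning is the case $d=\infty$, one expects binomial weights and the factor $\sqrt k$ for every $d$.

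We show that this expectation fails for every $d$ in between. Up to an additive constant, the minimax loss is the exponential weights bound for $n/k^\gamma$ experts, where

$$\gamma=\frac12\cdot\frac{1-\rho}{1+\rho}$$

and $\rho\in(0,1)$ is an explicit function of $k/\ln n$. The reason is that the two labels now have different prices in the hardest trials, so the master's loss no longer determines the number of trials. An expert can then arrange to make many mistakes on short label sequences and few on long ones, relative to their length. The number $\rho$ is the fraction of its random fluctuation that can be cancelled in this way.

The closest earlier result for these masters is the bound of Vovk's aggregating algorithm, which he proved optimal among bounds linear in $k$ and $\ln n$ for masters that are not told $k$ [Vov98]. We improve it by a term of order $\ln k$ and show that only a constant remains to be gained. Later work on the $k$-mistake game treats binary or fully real-valued masters [MS10, BP19, FHMM23]. Mistakes are traded against abstentions in [SZB10, ZC16], and [NZ20] studies randomized masters that may abstain. When both labels have the same price, the adversary's problem is the pathological liar game [CE10].

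Our adversary borrows two ideas. One is the link between prediction and rate-distortion theory [WM03]. The other is a hidden variable that drives a public sequence while keeping a fixed conditional law, as in posterior matching [SF11] and in models of insider trading [Kyl85, BP98].

*Plan of the paper:* Section 2 defines the game and states its value. Section 3 gives the adversary and Section 4 the matching algorithm. Section 5 works out the case of three predictions, and Section 6 lists open problems.

## 2 The Game with a Finite Menu

The master has a *menu* of actions $0,\dots,m$. Action $i$ loses $u_i$ on label $0$ and $v_i$ on label $1$, where

$$0=u_0<u_1<\dots<u_m,\qquad v_0>v_1>\dots>v_m=0.$$

In each trial the adversary announces the experts' predictions, the master picks an action, and the adversary picks the label. Let $\ell(n,k)$ be the minimax total loss under the $k$-mistake rule. Let $\widetilde\ell(n,k)$ be the same quantity when the experts form a divisible mass $n$, at least one unit of which must make at most $k$ mistakes. Clearly $\ell\le\widetilde\ell$.

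We use the notation of [ALW06]. The state $\mathbf s=(s_0,\dots,s_k)$ lists the mass of experts with $0,\dots,k$ mistakes, and $|\mathbf s|$ is its total. If the part $\mathbf r\le\mathbf s$ predicts $1$ and the label is $y$, the next state is $\mathbf s^{\mathbf r,y}$.

For $1\le i\le m$ we call $\{u_i,v_{i-1}\}$ the $i$-th *pair*. Pairs matter because of the following **sweep rule**. Suppose that each combination (action, label) is marked good or bad, that $(0,0)$ and $(m,1)$ are good, and that for each $i\geq1$ at least one of $(i,0)$ and $(i-1,1)$ is good. Then the largest $i$ with $(i,0)$ good is good for both labels.

We assume throughout that the menu has a *dominant* pair $\{a,b\}$ with $a<b$. This means that

$$e^{-\lambda a}+e^{-\lambda b}<e^{-\lambda u}+e^{-\lambda v}\quad\text{for all }\lambda>0\text{ and all pairs }\{u,v\}\ne\{a,b\}.$$

Here are three such menus.

- Absolute loss with predictions $0,\frac1m,\dots,1$ and $m$ even. Every pair has sum $1+\frac1m$, so by convexity $a=\frac12$ and $b=\frac12+\frac1m$.
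- Binary predictions, with the option of abstaining for a fee $a\in(0,1)$. Here $b=1$.
- Binary predictions, where the two kinds of error cost the master $a$ and $b$.

### 2.1 Exponential Weights

For a learning rate $\eta>0$ put $\beta=e^{-\eta}$, and define $\lambda=\lambda(\eta)>0$ by

$$e^{-\lambda a}+e^{-\lambda b}=1+\beta. \tag{1}$$

Give weight $\beta^i$ to an expert with $i$ mistakes. The two possible total weights after a trial add up to $1+\beta$ times the current one. By the sweep rule, some action multiplies the total weight by at most $e^{-\lambda\cdot\text{loss}}$ on either label. This gives Vovk's bound

$$\widetilde\ell(n,k)\le V(n,k):=\min_{\eta>0}\frac{\ln n+\eta k}{\lambda(\eta)}. \tag{2}$$

Equation (1) defines two coins. The *error coin* is $1$ with probability $f=\beta/(1+\beta)$ and $0$ otherwise; its variance is $\sigma^2=f(1-f)$. The *price coin* is $a$ with probability $p=e^{-\lambda a}/(1+\beta)$ and $b$ otherwise; let $\mu$ be its mean and $\nu^2$ its variance. Put

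$$\kappa=\frac f\mu,\qquad R=\lambda-\eta\kappa,\qquad \rho=\frac{\kappa\nu}{\sigma}=\frac{\sqrt\beta\,\nu}{\mu},\qquad \gamma=\frac{1-\rho}{2(1+\rho)}.$$

**Lemma 1.** *We have $f<1-p<p<1-f$ and $0<\rho<1$. The map $\eta\mapsto\kappa$ is a decreasing bijection onto $(0,\frac1{a+b})$, so all these quantities are smooth functions of $\kappa$. As a function of $\kappa$,*

$$R>0,\qquad R'=-\eta,\qquad R''=\frac{\mu}{\sigma^2(1-\rho^2)}.$$

*For $n\geq2$ and $k\geq1$, the minimum in (2) is attained at the unique $\eta$ with $\kappa/R=k/\ln n$, and there $V=k/\kappa$.*

*Proof.* Both exponentials in (1) are below $1$, hence both exceed $\beta$. This gives the first claim. Since $\mu>(1-p)(b-a)$, we get $\rho^2<\beta p/(1-p)<1$.

Differentiating the logarithm of (1) twice in $\eta$ gives $\mu\lambda'=f$ and $\nu^2\lambda'^2-\mu\lambda''=\sigma^2$. Thus $\lambda'=\kappa$ and $\lambda''=-\sigma^2(1-\rho^2)/\mu<0$. The statements about $R$ follow, using $\lambda(0+)=0$. As $\eta$ grows, $\kappa$ falls from $\frac1{a+b}$ to $0$ while $R$ rises from $0$. Finally, the derivative of the quotient in (2) has the sign of $kR-\kappa\ln n$. □

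### 2.2 The Value of the Game

**Theorem 1.** *Let $k/\ln n$ lie in a fixed compact subset of $(0,\infty)$, and evaluate $\lambda$ and $\gamma$ at the minimizer of (2). Then $\ell(n,k)$ and $\widetilde\ell(n,k)$ are both equal to*

$$V(n,k)-\frac\gamma\lambda\ln k+O(1).$$

Setting $a=b$ in this formula gives $\rho=0$ and $\gamma=\frac12$. That recovers the bounds of BW ($a=b=1$) and Binning ($a=b=\frac12$).

We prove the theorem in two halves. In both, $L$ is a real number and $k/L$ lies in a fixed compact subset of $(0,\frac1{a+b})$. All constants depend only on this set and on the menu. Put

$$G(L)=L\,R(k/L)+\gamma(k/L)\ln L.$$

**Theorem 2.** *There is a constant $C$ such that $\ln n\ge G(L)+C$ implies $\ell(n,k)\ge L-C$.*

**Theorem 3.** *There is a constant $C$ such that $L\ge C$ and $\ln n\le G(L)-C$ imply $\widetilde\ell(n,k)\le L$.*

*Proof of Theorem 1.* By (2) we may assume that $k$ is large. At $L=V$ the function $LR(k/L)$ has value $\ln n$ and derivative $R+\eta\kappa=\lambda$. Its second derivative nearby is $O(1/k)$. Hence, for fixed $t$ and $L=V-\frac\gamma\lambda\ln k+t$,

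$$G(L)=\ln n+\lambda t-\gamma\ln\kappa+o(1).$$

Apply Theorem 3 with a large positive $t$, and Theorem 2 with a large negative $t$. □

## 3 An Optimal Adversarial Strategy

Let $\{a,b\}$ be the $i$-th pair. The adversary answers $0$ if the master's action is at least $i$, and $1$ otherwise. The master then loses at least $u_i$ or $v_{i-1}$, respectively, and we call this amount the *price* $\pi(y)$ of the label. After renaming labels, $\pi(1)=a$ and $\pi(0)=b$. The price of a sequence is the sum of the prices of its labels.

It remains to choose the experts' predictions so that some expert survives for a long time along *every* label sequence. We first look at one expert in one trial, then at one expert in a block of trials, and finally at all experts together.

### 3.1 One Trial

Let $H$ be the binary entropy in nats. The first lemma bounds the information an expert needs in order to err at most $\kappa$ times per unit of price.

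**Lemma 2.** *For $p'\in[0,1]$ put $\mu'=p'a+(1-p')b$ and $f'=\min\{\kappa\mu',p',1-p'\}$. For $\kappa$ in a compact range there is $c_1>0$ such that*

$$H(p')-H(f')\le R\mu'-c_1(p'-p)^2.$$

*Proof.* If $f'=\min\{p',1-p'\}$, the left side is zero and any $c_1\le aR$ works. Otherwise $f'=\kappa\mu'$. By the definitions of the two coins,

$$H(p')=\lambda\mu'+\ln(1+\beta)-\mathrm{KL}(p'\|p),\qquad H(f')=\eta f'+\ln(1+\beta)-\mathrm{KL}(f'\|f).$$

So the left side equals $R\mu'-\mathrm{KL}(p'\|p)+\mathrm{KL}(f'\|f)$. Now $f'=\kappa a+\kappa(b-a)(1-p')$, the same formula gives $f$ from $p$, and $\kappa b<1$. Joint convexity of relative entropy therefore gives $\mathrm{KL}(f'\|f)\le\kappa(b-a)\,\mathrm{KL}(p'\|p)$. Since $\kappa(b-a)<\frac{b-a}{a+b}<1$, Pinsker's inequality finishes the proof. □

The next lemma lets an expert make the labels track its own mistakes. The expert keeps a private balance $U$ with density $g(u)=\frac1{\pi W}\operatorname{sech}(u/W)$, where the width $W$ is large.

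**Lemma 3.** *Let $(p',f')$ range over a compact subset of $\{0<f'<\min(p',1-p')\}$. Let $d_0>d_1$ be the numbers for which $d_y$ has mean $f'$ and variance $f'(1-f')$ when $y\sim\mathrm{Bern}(p')$. For all large $W$ there is a function $r:\mathbb R\to[0,1]$ with the following property.*

*Draw $U\sim g$, then $x\sim\mathrm{Bern}(r(U))$, then an independent $e\sim\mathrm{Bern}(f')$, and put $y=x\oplus e$. Then $y\sim\mathrm{Bern}(p')$, and the law of $(y,\,U+e-d_y)$ is within total variation distance $O(W^{-3})$ of $\mathrm{Bern}(p')\otimes g$.*

*Proof.* Let $r=A/g$, where

$$A(u)=\frac1{1-f'}\sum_{i\ge0}\Big(\frac{f'}{1-f'}\Big)^i\big[p'g(u-i-d_1)-f'g(u-i-1)\big].$$

Since $|g'/g|\le1/W$, the function $r$ tends uniformly to $\frac{p'-f'}{1-2f'}\in(0,1)$ as $W\to\infty$. So $r$ takes values in $[0,1]$ for large $W$.

On the event $y=1$, the variable $U+e$ has density

$$(1-f')A(u)+f'\big(g(u-1)-A(u-1)\big)=p'g(u-d_1),$$

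because the series telescopes. This is exactly the required law for $y=1$, and it shows that $y\sim\mathrm{Bern}(p')$.

The overall density of $U+e$ is $\mathbb E\,g(u-e)$. So on the event $y=0$ its density differs from $(1-p')g(u-d_0)$ by $\mathbb E\,g(u-e)-\mathbb E\,g(u-d_y)$. The variables $e$ and $d_y$ are bounded and share their first two moments. By Taylor's theorem, the difference has $L^1$ norm $O(\|g'''\|_1)=O(W^{-3})$. □

### 3.2 One Block

Put $\kappa_0=k/L$, $\gamma_0=\gamma(\kappa_0)$ and $\Lambda=(\ln2)/a$. Fix $\Delta>0$ so small that $[\kappa_0-2\Delta,\kappa_0+2\Delta]$ stays in a compact subset of $(0,\frac1{a+b})$. Let

$$F(\kappa)=R(\kappa)+\Lambda\Big(\frac{\kappa-\kappa_0}{\Delta}\Big)^4.$$

Consider an expert that may make $j$ more mistakes, at a time when price $\tau\ge1$ remains to be collected. Its *worth* $\Phi(j,\tau)$ is $0$ if $j<0$. Otherwise it is the largest of $e^{-\Lambda\tau}$ and the numbers $\tau^{-\gamma_0}e^{-\tau F(\kappa)}$ with $|\kappa-\kappa_0|\le\Delta$ and $\kappa\tau\le j$.

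Since $F\ge\Lambda$ when $|\kappa-\kappa_0|\geq\Delta$, we have

$$\Phi(j,\tau)\ge\tau^{-\gamma_0}e^{-\tau F(\kappa)}\quad\text{whenever }|\kappa-\kappa_0|\le2\Delta\text{ and }\kappa\tau\le j. \tag{3}$$

Also $\Phi(j,\tau)\le e^{-c_0\tau}$ for a constant $c_0>0$.

A *block* lasts until its price first reaches $B=\tau^{1/4}$, which takes at most $B/a+1$ trials. Let $\mathcal Y$ be the set of possible label sequences of a block. A *plan* gives an expert's prediction as a function of the earlier labels of the block. We write $\mathrm{err}(y)$ for its number of mistakes on $y\in\mathcal Y$.

**Lemma 4.** *For large $\tau$ and every $j$ there is a random plan such that, for every $y\in\mathcal Y$,*

$$\mathbb E\,\Phi\big(j-\mathrm{err}(y),\,\tau-\pi(y)\big)\ \ge\ \Phi(j,\tau)\exp\big(-O(B\tau^{-81/80})\big).$$

*Proof.* There is nothing to prove if $j<0$. If $\Phi(j,\tau)=e^{-\Lambda\tau}$, predict by fair coin tosses. These make no mistake on $y$ with probability at least $e^{-\Lambda\pi(y)}$, which suffices.

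So let $\Phi(j,\tau)=\tau^{-\gamma_0}e^{-\tau F(\kappa)}$ with $|\kappa-\kappa_0|\le\Delta$ and $\kappa\tau\le j$. Evaluate $p,\mu,\sigma,\rho,R$ at this $\kappa$, and write $\Phi'$ for the worth after the block. There are finitely many plans and sequences. By the minimax theorem, it suffices to fix a distribution $P$ on $\mathcal Y$ and find a random plan that satisfies the inequality on average over $y\sim P$. By continuity we may assume that $P$ has full support.

*The plan.* Let $p_t=P(y_t=1\mid y_{<t})$, and define $\mu_t,f_t$ from $p_t$ as in Lemma 2. Call trial $t$ *regular* if $|p_t-p|\le c_2$. By Lemma 1 we can fix $c_2>0$ so that in regular trials $f_t=\kappa\mu_t$ and Lemma 3 applies to $(p_t,f_t)$. Take $W=B^{2/5}$.

We describe the expert together with an auxiliary law $Q$. Under $Q$ the label is produced from the expert's prediction $x_t$ as $y_t=x_t\oplus e_t$, with a fresh $e_t\sim\mathrm{Bern}(f_t)$. The expert starts with $U\sim g$. We maintain the invariant that, under $Q$ and given the labels so far, $U\sim g$.

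- In a regular trial, the expert draws $x_t\sim\mathrm{Bern}(r(U))$ as in Lemma 3. After seeing the label, it adds $e_t-d_t$ to $U$, where $d_t$ denotes that lemma's $d_{y_t}$. It then restores the invariant by a maximal coupling. This *correction* changes $U$ with $Q$-probability $O(W^{-3})$.
- In an irregular trial, it draws $x_t$ independently of $U$, with the bias that makes $y_t\sim\mathrm{Bern}(p_t)$. This is possible because $f_t\le\min\{p_t,1-p_t\}$. It leaves $U$ alone, and we set $d_t=f_t$.

The expert uses only past labels and private coins, since $e_t=x_t\oplus y_t$. It is therefore a random plan. Under $Q$ the labels have law $P$.

*Change of measure.* Given the private coins, $Q$ assigns probability $\prod_tf_t^{e_t}(1-f_t)^{1-e_t}$ to $y$. In the real experiment, $y$ is independent of the coins and has probability $P(y)$. Jensen's inequality and Lemma 2 give

$$\ln\mathbb E_P\Phi'\ \ge\ \mathbb E_Q\ln\Phi'-\mathbb E_Q\sum_t\big(H(p_t)-H(f_t)\big)\ \ge\ \mathbb E_Q\ln\Phi'-R\bar\pi+c_1S, \tag{4}$$

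where $\bar\pi=\mathbb E_Q\pi(y)=\mathbb E_Q\sum_t\mu_t$ and $S=\mathbb E_Q\sum_t(p_t-p)^2$. Both are $O(B)$. All remaining expectations in this proof are under $Q$.

*The fluctuation.* Let

$$Z=\sum_t(e_t-f_t)-\kappa\sum_t\big(\pi(y_t)-\mu_t\big).$$

Then $\mathbb EZ=0$ and $|Z|=O(B)$. Since $f_t\le\kappa\mu_t$, we also have $\mathrm{err}(y)\le\kappa\pi(y)+Z$. Write $Z=Z_1+Z_2+Z_3$ with

$$Z_1=\sum_t\big[(d_t-f_t)-\kappa(\pi(y_t)-\mu_t)\big],\quad Z_2=\sum_{t\text{ regular}}(e_t-d_t),\quad Z_3=\sum_{t\text{ irregular}}(e_t-f_t).$$

The sum $Z_1$ is a martingale with respect to the labels. In a regular trial $d_t$ and $\pi(y_t)$ are perfectly positively correlated, so their standard deviations subtract. At $p_t=p$ the increment therefore has variance $(\sigma-\kappa\nu)^2=\sigma^2(1-\rho)^2$. The variance is Lipschitz in $p_t$ in regular trials and bounded in the others. In every trial it is thus at most $\sigma^2(1-\rho)^2\mu_t/\mu+O(|p_t-p|)$. By Cauchy–Schwarz,

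$$\mathbb EZ_1^2\le\frac{\sigma^2(1-\rho)^2}{\mu}\bar\pi+O(\sqrt{BS}).$$

If no correction changes $U$, then $Z_2$ is the final value of $U$ minus its initial value, and both of these have density $g$. Some correction changes $U$ with probability $O(BW^{-3})$. Moreover $Z_2$ is the difference of the sums of $e_t-f_t$ and of $d_t-f_t$ over regular trials. Each is a martingale with bounded increments (the first for the full history, the second for the labels), so $\mathbb EZ_2^4=O(B^2)$. Hence

$$\mathbb EZ_2^2=O\big(W^2+B\sqrt{BW^{-3}}\big)=O(B^{9/10}).$$

Finally, $\mathbb EZ_3^2$ is at most the expected number of irregular trials, which is $O(S)$. All three sums have $L^2$ norm $O(\sqrt B)$, so

$$\mathbb EZ^2\le\frac{\sigma^2(1-\rho)^2}{\mu}\bar\pi+O\big(\sqrt{BS}+B^{19/20}\big). \tag{5}$$

*The worth.* Put $\tau'=\tau-\pi(y)$. The expert has at least $\kappa\tau'-Z$ mistakes left, so (3) applies with the rate $\kappa-Z/\tau'$. Taylor's theorem and $\ln(\tau/\tau')\ge\pi(y)/\tau$ give

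$$\ln\frac{\Phi'}{\Phi(j,\tau)}\ge\Big(F(\kappa)+\frac{\gamma_0}\tau\Big)\pi(y)+F'(\kappa)Z-\frac{F''(\kappa)}{2\tau}Z^2-O(B^3/\tau^2).$$

By Lemma 1,

$$\frac{R''(\kappa)}2\cdot\frac{\sigma^2(1-\rho)^2}\mu=\gamma(\kappa).$$

With $F''$ in place of $R''$, the left side is therefore $\gamma_0+O(|\kappa-\kappa_0|)$. Take expectations and use (4) and (5). The terms $R\bar\pi$ and $\gamma_0\bar\pi/\tau$ cancel, leaving

$$\ln\frac{\mathbb E_P\Phi'}{\Phi(j,\tau)}\ge\bar\pi\Big[\frac{\Lambda(\kappa-\kappa_0)^4}{\Delta^4}-\frac{O(|\kappa-\kappa_0|)}\tau\Big]+\Big[c_1S-\frac{O(\sqrt{BS})}\tau\Big]-O\Big(\frac{B^{19/20}}\tau+\frac{B^3}{\tau^2}\Big).$$

The first bracket is at least $-O(\tau^{-4/3})$ and the second is at least $-O(B\tau^{-2})$. Since $B=\tau^{1/4}$, the total is at least $-O(B\tau^{-81/80})$. □

### 3.3 Whole Experts

A continuous expert could split itself according to the random plan. Whole experts do almost as well by sampling from it, because each of them has exponentially small worth.

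*Proof of Theorem 2.* Start with $\tau=L$. The total worth of the experts is then at least $ne^{-G(L)}\ge e^C$. Play blocks as long as $\tau$ exceeds a large constant $\tau_0$.

Suppose that a block starts with total worth $\Sigma\ge1$. Let each expert independently draw a plan from Lemma 4. For fixed $y\in\mathcal Y$, the new total worth is a sum of independent variables in $[0,e^{-c_0\tau/2}]$, and its mean is at least $\frac12$. By Chebyshev's inequality, it falls below $1-\tau^{-2}$ times its mean with probability at most $2\tau^4e^{-c_0\tau/2}$. Since $|\mathcal Y|\le2^{B/a+1}$, some choice of plans avoids this for all $y$ at once. The adversary uses that choice. Whatever the labels are, the block ends with total worth at least $\Sigma\exp(-C'B\tau^{-81/80})$, for a constant $C'$.

Each block lowers $\tau$ by at least $B$. The sum of $B\tau^{-81/80}$ over all blocks is therefore at most $\int_1^\infty t^{-81/80}\,dt=80$. If $C\ge80C'$, the total worth never falls below $1$. So when play stops, some expert has made at most $k$ mistakes, and the master has lost at least $L-\tau_0$. □

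## 4 The Tempered Binning Algorithm

We now evaluate all parameters at $\kappa=k/L$ and put

$$\theta=\frac1{1+\rho}=\gamma+\frac12.$$

The master keeps a *position* $(\mathbf s,\tau,T)$. Here $\tau$ is the loss it can still afford, and the real number $T$ is its estimate of the number of trials left. For BW, $T$ is determined by $\tau$. Here the two can disagree, and we measure this by $z=\tau/T-\mu$.

For a small constant $\varepsilon>0$ let

$$h(x)=\max_{|\xi|\le\varepsilon}(\xi x-\xi^2/2),$$

which equals $x^2/2$ for $|x|\le\varepsilon$. An expert with $j$ mistakes left has weight

$$w(j,T)=e^{\eta j}\Big[T^{-1/2}\exp\Big(-\frac{T\,h(j/T-f)}{\sigma^2}\Big)\Big]^{\theta},$$

and a state has weight $w(\mathbf s,T)=\sum_is_i\,w(k-i,T)$. For $j$ near $fT$, the bracket is proportional to the normal approximation of $\binom Tjf^j(1-f)^{T-j}$. As a function of $j$, the weight is thus approximately proportional to

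$$\binom Tj^{\theta}\big(e^{\eta j}\big)^{1-\theta},$$

a geometric mean of the binomial and the exponential weight.

The weight of the state is compared with the threshold

$$N(\tau,T)=e^{\lambda\tau}\Big[T^{-1/2}\exp\Big(-\frac{Tz^2}{2\nu^2}\Big)\Big]^{1-\theta}\max\{\psi,0\},\qquad\psi=1+T^{-1/6}-T^{4/5}z^2.$$

The factor $\psi$ keeps $z$ small and absorbs error terms. A position is *safe* if $w(\mathbf s,T)<\alpha N(\tau,T)$, for a constant $\alpha>0$ fixed below.

A positive loss $c$ belongs to a pair: $u_i$ belongs to the $i$-th pair and $v_i$ to the $(i+1)$-st. After such a loss the estimate becomes

$$T_c=\begin{cases}T-1+\theta z/\mu&\text{if that pair is }\{a,b\},\\ T(\tau-c)/\tau&\text{otherwise.}\end{cases} \tag{6}$$

> **Algorithm 1** `TemperedBinning`
>
> Start at the position $((n,0,\dots,0),\,L,\,L/\mu)$.
>
> Given the split $\mathbf r$, define the *successor* of an action and a label $y$ as follows. It is $(\mathbf s^{\mathbf r,y},\tau-c,T_c)$ if the resulting loss $c$ is positive, and it is the unchanged position if $c=0$.
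>
> Play the largest action whose successor for label $0$ is safe. When the label arrives, move to the corresponding successor.

Once the experts have been sorted into bins, a trial takes $O(mk)$ evaluations of elementary functions. The analysis rests on one inequality, which is proved in the appendix.

**Lemma 5.** *For every sufficiently small $\varepsilon$ there is $T_0\geq2$ such that the following holds whenever $T\ge T_0$ and $N(\tau,T)>0$. We have $\tau>0$. For every pair $\{u,v\}$, taken in either order, we have $T/2\le T_u,T_v<T$ and*

$$\frac{w(j,T_u)+w(j-1,T_v)}{w(j,T)}\le\frac{N(\tau-u,T_u)+N(\tau-v,T_v)}{N(\tau,T)}\qquad\text{for all }j. \tag{7}$$

*Proof of Theorem 3.* Take $\varepsilon$ small enough for Lemma 5 and at most $\eta\sigma^2$, so that $w(j,T)$ is nondecreasing in $j$. For $T\in[T_0/2,T_0]$, the threshold $N$ is bounded and $w(0,T)$ is bounded away from zero. We can therefore fix $\alpha$ so that every safe position with $T$ in this interval has $|\mathbf s|<1$.

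At the start $z=0$ and $k=fT$. So the initial position is safe provided that

$$ne^{\eta k}T^{-\theta/2}<\alpha e^{\lambda L}T^{-(1-\theta)/2},\qquad\text{that is,}\qquad n<\alpha e^{LR}(L/\mu)^{\gamma}.$$

For large $C$ the hypotheses imply this, and also $T\ge T_0$.

Consider a safe position with $T\ge T_0$. Every expert is right on one label and wrong on the other. Summing (7) over the experts gives, for the $i$-th pair $u=u_i$, $v=v_{i-1}$,

$$w(\mathbf s^{\mathbf r,0},T_u)+w(\mathbf s^{\mathbf r,1},T_v)<\alpha N(\tau-u,T_u)+\alpha N(\tau-v,T_v).$$

So at least one of the combinations $(i,0)$ and $(i-1,1)$ has a safe successor. By the sweep rule, the chosen action has safe successors for both labels.

The recorded state only ignores some mistakes, so the $k$-mistake rule keeps $|\mathbf s|\ge1$. By the choice of $\alpha$, the new estimate is again at least $T_0$. By induction the position is always safe with $T\geq T_0$, and so $\tau>0$. The master's total loss is $L-\tau<L$. □

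## 5 Three Predictions

For the menu $\{0,\frac12,1\}$, put $x=e^{-\lambda/2}$. Equation (1) becomes $x+x^2=1+\beta$, and

$$\rho=\frac{\sqrt{\beta x}}{1+2x}.$$

As $\beta\to0$, the number $1/x$ tends to the golden ratio and $\gamma\to\frac12$. As $\beta\to1$, we get $V/k\to\frac32$ and $\gamma\to\frac14$. The table gives some rounded values in between.

| $k/\ln n$ | 0.16 | 0.67 | 1.78 | 31.8 |
|---|---|---|---|---|
| $\beta$ | 0.0725 | 0.19 | 0.3125 | 0.71 |
| $V/k$ | 10.31 | 4.42 | 3 | 1.77 |
| $\gamma$ | 0.414 | 0.368 | 0.338 | 0.278 |

For a general menu, the limit of $\gamma$ at high noise is $a/(2b)$. On the grid with even $m$ this is $\frac{m}{2m+4}$, which approaches the binomial value $\frac12$ as the grid is refined.

## 6 Conclusion

BW and Binning owe their binomial form to a symmetry: both labels have the same price in the hardest trials. Adding the single prediction $\frac12$ to a binary master breaks this symmetry. Part of the advantage over exponential weights survives, and we have determined how much.

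Our theorem covers $k=\Theta(\ln n)$, and we have not tried to make its constant small. A uniform version for all $k$ is open. It would be most useful for $k\gg\ln n$, where the factor $1/\lambda$ in the correction grows like $\sqrt{k/\ln n}$.

The proofs use dominance only near the tuned learning rate. For unevenly spaced menus, two different pairs can tie at that rate. The adversary then gains a further way to control the length of the game, and we do not know whether any advantage over exponential weights remains.

## A Proof of Lemma 5

Implied constants below do not depend on $\varepsilon$, and $T$ is taken large after $\varepsilon$ has been fixed. Since $\psi>0$, we have $z=O(T^{-2/5})$. Hence $\tau=(\mu+z)T>0$, and in both cases of (6) we have $0<T-T_c=O(1)$. It remains to prove (7).

**Pairs other than $\{a,b\}$.** The update keeps $z$ fixed and lowers $T$. Therefore $N(\tau-c,T_c)\ge e^{-\lambda c}N(\tau,T)$, and the right side of (7) is at least $e^{-\lambda u}+e^{-\lambda v}$. By dominance this exceeds $1+\beta$ by a positive constant.

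The function $Th(j/T-f)$ is a maximum of linear functions of $(j,T)$ with coefficients $O(\varepsilon)$. So the left side of (7) is at most $(1+\beta)e^{O(\varepsilon+1/T)}$, which is smaller when $\varepsilon$ is small and $T$ is large.

**An expansion.** For the pair $\{a,b\}$, both estimates equal $T'=T-1+\delta$ with $\delta=\theta z/\mu$. Let $\xi$ be a bounded random variable with mean $0$ and variance $\varsigma^2$ bounded away from zero. Put

$$K(X,T)=T^{-1/2}e^{-X^2/(2\varsigma^2T)},\qquad X'=X-\xi-d,\qquad x=X/T.$$

Let $D=X'-xT'=-\xi-d+(1-\delta)x$. Expanding $(xT'+D)^2$ gives the identity

$$\frac{X'^2}{T'}-\frac{X^2}T=(1-\delta)x^2-2x(\xi+d)+\frac{D^2}{T'}.$$

Write $K'=K(X',T')$ and suppose that $\Gamma=|x|+|d|+|\delta|+T^{-1/2}$ is small. Then

$$\ln\frac{K'}{K}=\frac{x(\xi+d)}{\varsigma^2}-\frac{x^2}{2\varsigma^2}+\frac{\varsigma^2-\xi^2}{2\varsigma^2T}+O(\Gamma^3). \tag{8}$$

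Consequently, for $0<q<1$,

$$\ln\mathbb E\Big(\frac{K'}K\Big)^{q}=\frac{q\,xd}{\varsigma^2}-\frac{q(1-q)x^2}{2\varsigma^2}+O(\Gamma^3). \tag{9}$$

We compare both sides of (7) with $(1+\beta)e^\omega$, where $\omega=\theta(1-\theta)z^2/(2\nu^2)$.

**The left side.** Let $e$ be the error coin, and take

$$X=j-fT,\qquad\xi=e-f,\qquad\varsigma=\sigma,\qquad d=f\delta=\theta\kappa z.$$

Then $X'=j-e-fT'$. The left side of (7) is $1+\beta$ times the expected $\theta$-th power of the ratio between the new and the old bracket in $w$.

Suppose first that $|x|\le\varepsilon/2$. Then $h$ is quadratic at $x$ and at $X'/T'$, so (9) applies with $q=\theta$. Put $x^*=d/(1-\theta)=\kappa z/\rho$. Since $\rho\sigma=\kappa\nu$, completing the square turns the right side of (9) into

$$\omega-\frac{\theta(1-\theta)}{2\sigma^2}(x-x^*)^2+O\big(|x-x^*|^3+T^{-6/5}\big).$$

Here $|x-x^*|\le\varepsilon$, so for small $\varepsilon$ this is at most $\omega+O(T^{-6/5})$.

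Now suppose that $|x|>\varepsilon/2$, and let $\bar x$ be the point of $[-\varepsilon,\varepsilon]$ nearest to $x$. By the definition of $h$,

$$Th(X/T)=\bar xX-\bar x^2T/2,\qquad T'h(X'/T')\ge\bar xX'-\bar x^2T'/2.$$

The logarithm of the ratio of brackets is thus at most $\bar x\xi/\sigma^2-\bar x^2/(2\sigma^2)+O(T^{-2/5})$. The logarithm of its expected $\theta$-th power is at most

$$-\frac{\theta(1-\theta)}{2\sigma^2}\bar x^2+O\big(|\bar x|^3+T^{-2/5}\big).$$

This is negative for small $\varepsilon$ and large $T$. Since $\omega\geq0$, in both cases

$$\text{left side of (7)}\le(1+\beta)\exp\big(\omega+O(T^{-6/5})\big). \tag{10}$$

**The right side.** Let $c$ be the price coin, and take

$$X=\tau-\mu T,\qquad\xi=c-\mu,\qquad\varsigma=\nu,\qquad d=\mu\delta=\theta z.$$

Now $x=z$ and $\Gamma=O(T^{-2/5})$. With $q=1-\theta$, the right side of (9) equals $\omega+O(T^{-6/5})$.

Let $\widehat{\mathbb E}$ denote expectation after reweighting the price coin by $(K'/K)^{1-\theta}$, and let $z',\psi'$ be the new values of $z,\psi$. Then

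$$\text{right side of (7)}\ge(1+\beta)\exp\big(\omega+O(T^{-6/5})\big)\,\frac{\widehat{\mathbb E}\psi'}\psi. \tag{11}$$

By (8), $\widehat{\mathbb E}\xi=(1-\theta)z+O(T^{-4/5})$, and hence $\widehat{\mathbb E}D=O(T^{-4/5})$. Since $z'=z+D/T'$, it follows that $\widehat{\mathbb E}z'^2=z^2+O(T^{-2})$. Using $T'\le T-\frac12$ and $0<\psi\le2$, we obtain

$$\widehat{\mathbb E}\psi'\ge\psi+\tfrac1{12}T^{-7/6}-O(T^{-6/5})\ge\psi\big(1+\tfrac1{30}T^{-7/6}\big).$$

For large $T$ the term $T^{-7/6}$ outweighs the errors $O(T^{-6/5})$ in (10) and (11). This proves (7). □
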